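# Learning Circuits by Injecting Values: Polynomial Query Bounds Beyond Test Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from value injection queries, where the learner overrides any set of wires in an unknown circuit and sees one sample of the output. The standard approach isolates each gate along a *test path*. It is known to break down for probabilistic circuits over three or more symbols, for independent cascade networks, and for quantum circuits. We show that polynomially many queries suffice in all three settings, at any depth, by adapting witnessed model misfit from model-based reinforcement learning. Probabilistic circuits with $n$ wires, $s$ symbols and fixed fan-in $k\ge2$ can be learned to accuracy $\epsilon$ with $\tilde O((ns)^{k+3}/\epsilon^2)$ queries, and $\Omega(n^{k+1}s^k/\epsilon^2)$ are necessary. We also settle the running time: logarithmic-depth circuits, which are efficiently learnable over two symbols, are efficiently learnable over three if and only if $\mathsf{NP}=\mathsf{RP}$. Our quantum algorithm injects entangled states, and we prove an exponential lower bound for learners that do not.

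## 1 Introduction

Many systems are easier to manipulate than to observe. A biologist may be able to silence or overexpress any gene while measuring only a phenotype. Angluin et al. (2006) formalized this situation with *value injection queries*: the learner fixes any wires of a hidden circuit and observes only the output. The goal is to predict the result of every such experiment.

The main tool in this model is the test path, an experiment that leaves one path to the output free and fixes its side inputs. Test paths give polynomial-time learning of Boolean circuits with constant fan-in and logarithmic depth, even with probabilistic gates (Angluin et al., 2009). The same work shows that they fail for probabilistic circuits over three symbols, and introduces a stronger kind of query in response. Path-based methods also fail for cascade networks when queries return samples instead of exact probabilities (Angluin et al., 2010). Kun and Reyzin (2015) found a similar obstacle for quantum circuits and posed their learnability as an open problem. Do these failures reflect a limit of the queries, or only of the method?

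We approach this question through the work of Sun et al. (2019) on factored Markov decision processes. They bound the error of a candidate model by a sum of local misfits with low-rank bilinear structure, so that a few *witnesses* eliminate every bad model. Their learner observes all state variables, while ours observes a single output. Nevertheless, we find that:

> *A wrong circuit, run forward and injected into the true one, produces a low-dimensional linear witness against one of its own gates.*

Our contributions are as follows.

1. We learn probabilistic circuits of bounded fan-in, unknown wiring, any depth and any alphabet with polynomially many queries. The exponents of $n$ and $s$ are optimal up to additive constants. To our knowledge, the previous polynomial guarantee required two symbols and logarithmic depth.
2. We show that polynomial-time learning at logarithmic depth becomes NP-hard at exactly three symbols. With counterexamples, our algorithm runs in polynomial time at every depth and alphabet size.
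3. We give a polynomial query bound for quantum circuits with entangled injections, and an exponential lower bound with unentangled ones.
4. We learn independent cascade networks, with cycles and unbounded degree, from polynomially many sampled queries.

Two qualifications apply. The quantum question depends on what may be injected, so we state our conventions in full in Section 6.1. Also, our quantum upper bound covers unitary and noisy gates alike, but the quantum negative results use noisy gates.

## 2 Preliminaries

**Notation.** Let $\Delta(\Sigma)$ be the set of distributions on $\Sigma$. For $\mu\in\Delta(\Sigma)$ and $f:\Sigma\to\{0,1\}$, write $\mu f$ for the expectation of $f$. The total variation distance between $\mu$ and $\mu'$ is $\max_f(\mu f-\mu'f)$. The notation $\tilde O$ hides factors polynomial in $k$ and $\log(ns/(\epsilon\delta))$, where $\epsilon,\delta\in(0,1)$.

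### 2.1 Basic Definitions

A *probabilistic circuit* $C$ has $n$ wires taking values in an alphabet $\Sigma$ of size $s$. Each wire $w$ has a set $\mathrm{pa}(w)$ of at most $k$ parents and a gate $g_w:\Sigma^{\mathrm{pa}(w)}\to\Delta(\Sigma)$. The parent graph is acyclic, and gates use independent randomness. The output wire $o$ has no children. The *depth* is the length of a longest path.

An *experiment* $e$ fixes some wires to chosen symbols and leaves the others free. Free wires draw their values from their gates. We write $C(e)$ for the law of the output, and $e[w=\sigma]$ for the experiment that also fixes $w$ to $\sigma$.

### 2.2 Learning Goal

The learner knows the wire names, $o$, $\Sigma$ and $k$. It knows neither the graph nor the gates of the target $C^\star$. A *query* $e$ returns one sample from $C^\star(e)$. Two circuits are *$\epsilon$-close* if their output laws are within total variation $\epsilon$ on every experiment. To *learn* is to output, with probability at least $1-\delta$, a circuit that is $\epsilon$-close to $C^\star$.

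**Running Example.** The *splitter* is a gadget over $\{0,1,2\}$, of the kind Angluin et al. (2009) use to refute test paths. A wire $c$ reads an input $b$. If $b=1$, then $c$ is a fair bit, and otherwise $c=2$. Two wires $l$ and $r$ each copy $c$ if $c\ne2$, and toss independent fair coins if $c=2$. Each of $l,r$ is a fair bit whatever $b$ is, so no single path carries information about $b$. Yet $l=r$ has probability $1$ if $b=1$ and $1/2$ otherwise.

## 3 Why Not Test Paths?

One might hope to repair test paths by a richer family of efficiently computable tests. Our first result shows that no efficient repair exists unless $\mathsf{NP}=\mathsf{RP}$.

**Theorem 1.**
1. *If circuits with $s=3$, $k=2$ and depth $O(\log n)$ can be learned in polynomial time with $\epsilon=\delta=1/3$, even when the graph is given, then $\mathsf{NP}=\mathsf{RP}$.*
2. *If $\mathsf{NP}=\mathsf{RP}$, then for each fixed $k$, circuits of any depth can be learned in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$.*

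The proof is in Appendix B. Since the problem in part 1 is solvable in polynomial time when $s=2$, the threshold is exact. Earlier hardness results for bounded fan-in needed unbounded depth (Angluin et al., 2006) or an alphabet of size $n^{\Theta(1)}$ (Angluin et al., 2008).

**Running Example.** The hard circuit applies splitters recursively to divide a hidden bit into shares, and each clause of a formula guards some of them. The bit reaches the output only if every clause is satisfied. Overriding a guard does not help, because doing so erases the share.

## 4 Injected Misfit

We now define a measure of a gate's error that can be estimated without seeing the gate. A *cell* is a triple $(w,P,u)$, where $P$ is a set of at most $k$ wires other than $w$ and $o$, and $u\in\Sigma^P$. There are at most $n(ns)^k$ cells. A circuit *uses* this cell if $\mathrm{pa}(w)=P$, and it then assigns to the cell the vector $g_w(u)\in\mathbb R^s$.

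**Definition 2 (Injected misfit).** A *witness* for $(w,P,u)$ is a pair $\omega=(e,f)$, where $e$ fixes $P$ to $u$ and leaves $w$ free, and $f:\Sigma\to\{0,1\}$. Its vector $z_\omega\in[-1,1]^s$ is
$$z_\omega(\sigma)=C^\star(e[w=\sigma])f-C^\star(e)f .$$
The *misfit* of $p\in\Delta(\Sigma)$ at $\omega$ is $\langle p,z_\omega\rangle$. Every cell also has a null witness, with $z_\omega=0$.

The misfit is the change in the output when $w$ is drawn from $p$ instead of being left alone. Each coordinate of $z_\omega$ has an unbiased estimate from two queries. As a matrix indexed by vectors $p$ and witnesses $\omega$, the misfit of a cell has rank at most $s$.

**Lemma 3.**

(a) *If $C^\star$ assigns $p$ to a cell, then $p$ has zero misfit at every witness for that cell.*

(b) *Given a circuit $C$, an experiment $e$ and a test $f$, one can sample without queries a cell used by $C$, with its vector $p$, and a witness $\omega$ for that cell, such that*
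$$\mathbb E\langle p,z_\omega\rangle=\frac{C(e)f-C^\star(e)f}{n}.$$

Part (b) is a simulation lemma, and it holds even if $C$ has the wrong graph and wire order. Sun et al. (2019) roll in with the true environment and apply known test functions. Here the roles are exchanged: we roll in with the candidate, and the unknown remainder of the true circuit acts as the test function.

**Running Example.** Let the output be $\mathbf 1\{l=r\}$, let $e$ fix only $b=1$, and let $f$ indicate output $1$. The witness vector for $c$ is $(0,0,-1/2)$, which forces $p(2)=0$. A single path through $l$ or $r$ would reveal only $p(1)-p(0)$.

## 5 A Model-based Algorithm

### 5.1 Algorithm

The algorithm keeps a version space $\mathcal V$ of circuits. In each round it finds two that disagree, converts the disagreement into a witness, and adds a linear constraint to one cell. We state it for cell vectors in $\mathbb R^d$ of $\ell_1$ norm at most $B$. For probabilistic circuits, $d=s$ and $B=1$.

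> **Algorithm 1.** Set $\gamma=\epsilon/(4n)$. Let $T$ be the least positive perfect square with $2^T>(1+16B^2T^2/\gamma^2)^d$, and set $\phi=\gamma/(4\sqrt T)$. Start with all circuits in $\mathcal V$, and repeat:
>
> 1. If every two circuits in $\mathcal V$ are $\epsilon$-close, output one. Otherwise choose $C,C'\in\mathcal V$ and $e,f$ with $C(e)f-C'(e)f\ge\epsilon/2$.
> 2. Sample witnesses by Lemma 3(b), applied to $(C,e,f)$ or $(C',e,1-f)$ with equal probability. Use Lemma 9 to find one, $\omega$, whose misfit is at least $\gamma/2$.
> 3. Compute sample means $\hat z$ with $\|\hat z-z_\omega\|_\infty\le\phi/(2B)$.
> 4. Remove from $\mathcal V$ every circuit that assigns to this cell a vector $p$ with $|\langle p,\hat z\rangle|>\phi$.

The learner need not know which of $C$ and $C'$ is wrong, because $C^\star(e)f$ cancels from the average misfit in step 2.

### 5.2 Query complexity results

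**Theorem 4.** *Algorithm 1 learns every probabilistic circuit with $n$ wires, $s$ symbols and fan-in $k$ using $\tilde O\big((ns)^{k+3}/\epsilon^2\big)$ queries.*

The proof is in Appendix A. There is no condition on depth, fan-out or the smallest gate probability. The exponent must grow with $k$, as we show in Appendix B.

**Proposition 5.** *For each $k\ge2$ there is $c_k>0$ such that, for all large $n$, all $s\ge2$ and all $\epsilon\le1/12$, learning with $\delta=1/3$ requires at least $c_kn^{k+1}s^k/\epsilon^2$ queries.*

**Computational considerations.** The only expensive step is finding a disagreement. Suppose that a *teacher*, shown a hypothesis, either accepts it or returns an experiment on which its error exceeds $\epsilon$.

**Theorem 6.** *For fixed $k$, a learner with queries and a teacher reaches an accepted circuit, with probability at least $1-\delta$, in time $\mathrm{poly}(n,s,1/\epsilon,\log(1/\delta))$. It uses $\tilde O((ns)^{k+1})$ counterexamples.*

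This extends to probabilistic gates the results of Angluin et al. (2006, 2008) on learning deterministic circuits with equivalence queries.

## 6 Case Studies

### 6.1 Quantum circuits

We formalize the question of Kun and Reyzin (2015) as follows. Each of $n$ wires carries a qubit. A gate is a quantum channel from at most $k$ input wires to between $1$ and $k$ output wires, and a gate without inputs prepares a state. Every wire leaves exactly one gate and enters at most one. The wiring is acyclic and unknown. The wire $o$ enters no gate and is measured in the standard basis. Other unused wires are discarded.

An experiment is a pair $(S,\rho)$, where $\rho$ is a state on a set $S$ of wires. The qubits arriving on $S$ are discarded and replaced by those of $\rho$. The experiment is *unentangled* if $\rho$ is a product of single-qubit states. Learning is defined as before.

**Theorem 7.**
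1. *Quantum circuits of any depth can be learned with $2^{O(k)}\,\tilde O(n^{2k+2}/\epsilon^2)$ queries.*
2. *With unentangled queries, $2^{\Omega(n)}$ queries are necessary for $k=2$, $\epsilon=1/5$ and $\delta=1/3$. This holds even if the wiring is known and accuracy is required only on unentangled experiments.*
3. *A polynomial-time learner for $k=4$, depth $O(\log n)$ and $\epsilon=\delta=1/3$ implies $\mathsf{NP}\subseteq\mathsf{BQP}$.*

The proof is in Appendix C. Part 1 runs Algorithm 1, injecting the candidate's intermediate state into the target. The version space can be any class containing the target, so a target known to have unitary gates can be learned by a circuit with unitary gates.

### 6.2 Independent cascade networks

A network has $n$ nodes, including an output $o$. Each ordered pair of distinct nodes is a *live* edge independently, with its own unknown probability (Kempe et al., 2003). An experiment $(A,U)$ fires the nodes of $A$, leaves a disjoint set $U$ free, and suppresses the rest. A free node fires if a live path through free nodes reaches it from $A$. A query reports whether $o$ fired in one draw of the edges.

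Angluin et al. (2010) learn such networks from $O(n^2)$ queries that return exact probabilities. We need only samples.

**Theorem 8.** *Independent cascade networks can be learned with $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ queries. With a teacher, an accepted network can be found in polynomial time.*

The proof is in Appendix D. Injection cannot cut a single edge, so the misfit is no longer linear. Estimating each new edge from earlier estimates could also compound errors exponentially. We use the simulation argument to find a visible edge, and then estimate it by a convex fit whose error does not compound.

## 7 Related Work

On the circuit side, the closest work is Angluin et al. (2009). For deterministic circuits over large alphabets, Angluin et al. (2008) use $(ns)^{O(k+b)}$ queries, where $b$ is the shortcut width of the graph. Theorem 4 has no such parameter. Replacing gates one at a time, assembling a circuit greedily from unrefuted gates, and hiding a gate behind a satisfiability instance all go back to Angluin et al. (2006). Using an NP oracle to search a version space is familiar from Bshouty et al. (1996).

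On the reinforcement learning side, our elimination scheme follows Sun et al. (2019), who build on Jiang et al. (2017). We count rounds with the standard determinant potential (Dani et al., 2008) in place of their ellipsoid volumes.

A probabilistic circuit is also a causal Bayesian network without confounders. Acharya et al. (2018) learn causal networks from interventions while observing all non-latent variables. Theorem 4 shows that, without confounders, observing one outcome suffices to predict that outcome under every intervention.

## 8 Discussion

In each of the three settings, value injection supplies enough information for polynomial query complexity, although test paths do not. For probabilistic circuits, the remaining difficulty is the NP-hard search for an informative experiment. We leave open the factor $n^2s^3$ between Theorem 4 and Proposition 5, the running time for cascades without a teacher, and whether parts 2 and 3 of Theorem 7 hold for unitary gates.

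## Appendix A. Proofs of Theorems 4 and 6

We begin with two lemmas.

**Proof of Lemma 3.** (a) The experiment $e$ fixes the true parents of $w$. The value of $w$ therefore has law $p$ and is independent of the randomness of every other gate. Conditioning on this value is the same as fixing it, so $C^\star(e)=\sum_\sigma p(\sigma)C^\star(e[w=\sigma])$.

(b) Order the wires $w_1,\dots,w_n$ topologically for $C$, and let $X$ be the wire values in a run of $C$ under $e$. Let $e_j$ extend $e$ by fixing $w_1,\dots,w_j$ to their values in $X$. Then $e_0=e$. Since $e_n$ fixes the output, $\mathbb E[C^\star(e_n)f]=C(e)f$.

If $e$ fixes $w_j$, then $e_j=e_{j-1}$, and we let $\omega_j$ be null. Otherwise $\omega_j=(e_{j-1},f)$ is a witness for the cell $(w_j,P,X_P)$, where $P$ is the parent set of $w_j$ in $C$. Given $e_{j-1}$, the value $X_{w_j}$ is drawn from the vector $p_j$ that $C$ assigns to this cell. In both cases,
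$$\mathbb E\big[C^\star(e_j)f-C^\star(e_{j-1})f\mid e_{j-1}\big]=\langle p_j,z_{\omega_j}\rangle .$$
These differences telescope, so choosing $j$ uniformly proves the claim. ∎

**Lemma 9 (Halving).** *Suppose we can sample items whose values lie in $[-B,B]$ and have mean at least $\gamma$. Suppose each item's value has an unbiased estimate in $[-B,B]$ from two queries. Then, with probability $1-\delta$, we can find an item of value at least $\gamma/2$ using $(B/\gamma)^2\,\mathrm{polylog}(2B/(\gamma\delta))$ samples and queries.*

*Proof.* Draw $2^L$ items, with $L$ least such that $2^L\ge32(B/\gamma)^2\ln(2/\delta)$. By Hoeffding's inequality, their average value is at least $3\gamma/4$ with probability $1-\delta/2$.

Split the list in half. Estimate each half's average within $\gamma/(8L)$, with failure probability $\delta/(4L)$, by querying random members. Keep the half with the larger estimate. This lowers the true average by at most $\gamma/(4L)$. After $L$ splits one item remains, and its value is at least $\gamma/2$. ∎

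The lemma applies to misfits. To estimate $\langle p,z_\omega\rangle$, pick a coordinate $i$ with probability $|p_i|/\|p\|_1$, estimate $z_\omega(i)$, and multiply by $\|p\|_1\,\mathrm{sign}(p_i)$.

**Proposition 10.** *Consider any class containing the target, with at most $N$ cells and cell vectors in $\mathbb R^d$ of $\ell_1$ norm at most $B$, where $B\ge1$. Suppose Lemma 3 holds, and each coordinate of a witness vector has an unbiased estimate in $[-1,1]$ from two queries. Then Algorithm 1 learns the target within $NT$ rounds, using $O(Nd^3B^2n^2/\epsilon^2)$ queries up to logarithmic factors.*

*Proof.* Give steps 2 and 3 failure probability $\delta/(2NT)$ each, and condition on their success in the first $NT$ rounds. Lemma 9 applies because the mean misfit in step 2 is $(C(e)f-C'(e)f)/(2n)\ge\gamma$. By Lemma 3(a), a vector of the target satisfies $|\langle p,\hat z\rangle|\le\phi/2$. So the target stays in $\mathcal V$, and any output is correct.

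Suppose one cell is selected $T$ times, with candidate vectors $p_t$ and estimates $\hat z_t$. Then
$$\langle p_t,\hat z_t\rangle\ge\gamma/2-\phi/2\ge\phi\sqrt T,\qquad |\langle p_t,\hat z_\tau\rangle|\le\phi\quad(\tau<t).$$
Let $\lambda=\phi^2/B^2$ and $A_t=\lambda I+\sum_{\tau<t}\hat z_\tau\hat z_\tau^\top$. We have $p_t^\top A_tp_t\le T\phi^2$, so Cauchy–Schwarz gives $\hat z_t^\top A_t^{-1}\hat z_t\ge1$. Hence $\det A_{t+1}\ge2\det A_t$.

On the other hand, $\operatorname{tr}A_{T+1}\le d(\lambda+T)$, so $\det A_{T+1}\le(\lambda+T)^d$. It follows that
$$2^T\le(1+T/\lambda)^d=(1+16B^2T^2/\gamma^2)^d,$$
which contradicts the choice of $T$.

Each cell is therefore selected fewer than $T=O(d\log(dB/\gamma))$ times. Up to logarithmic factors, a round costs $dB^2/\phi^2=O(dB^2T/\gamma^2)$ queries. Multiplying by $NT$ gives the bound. ∎

**Proof of Theorem 4.** Apply Proposition 10 with $N=n(ns)^k$, $d=s$ and $B=1$. ∎

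**Proof of Theorem 6.** We first find a member of $\mathcal V$ efficiently. Call $(w,P)$ *viable* if, for every $u$, some $p\in\Delta(\Sigma)$ satisfies the constraints on $(w,P,u)$. Linear programming decides this. Repeatedly place a wire that has a viable parent set among the wires already placed. The first unplaced wire in the target's topological order is always eligible, so this builds a circuit $C\in\mathcal V$.

Submit $C$ to the teacher. Given a counterexample $e$, estimate $C(e)$ and $C^\star(e)$ within total variation $\epsilon/8$ by sampling. Let $f$ indicate the symbols on which the first estimate is larger. Then $C(e)f-C^\star(e)f\ge\epsilon/2$, so steps 2–4 can be run with $(C,e,f)$ alone. The bound of $NT$ rounds is unchanged, and each round takes polynomial time. ∎

## Appendix B. Lower Bounds and the Computational Threshold

### B.1 Proof of Theorem 1, part 1

Take a 3-CNF formula with $m$ clauses, repeating clauses so that $m$ is a power of two. Its variables are parentless wires $x$ with default value $0$. Every experiment thus determines $x$. Boolean gates read the symbol $1$ as true and other symbols as false.

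**Lemma 11.** *For each list $I$ of $2^L$ clauses there is a gadget $G_I$ of fan-in $2$, depth $O(L+1)$ and size $O(180^L)$, which reads $x$ and an input wire $b$, such that:*

(i) *if $x$ satisfies $I$, $b\in\{0,1\}$, and the gadget's wires are free, its output equals $b$ with probability at least $15/16$;*

(ii) *if $x$ violates a clause of $I$, then under any fixing of the gadget's wires, its output law does not depend on $b$.*

*Proof.* For one clause, output the OR of the three wires $b\wedge\ell(x)$, where $\ell$ ranges over its literals. Each of these wires reads $b$ and a variable directly. If the clause is false, each is either $0$ or fixed. Both properties follow.

For a longer list, divide $I$ into halves $I_1,I_2$. Attach $90$ independent splitters to $b$. In each, feed $l$ to a fresh copy of $G_{I_1}$ and $r$ to a fresh copy of $G_{I_2}$. A Boolean circuit of constant size outputs $1$ if at least three quarters of the $90$ output pairs agree. The size and depth bounds follow by induction.

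For (i), a pair agrees with probability at least $7/8$ if $b=1$, and at most $5/8$ if $b=0$. By Hoeffding's inequality, the error is at most $e^{-2\cdot90/64}<1/16$.

For (ii), suppose by symmetry that $I_1$ contains a violated clause. Given $(l,r)$, the two outputs of a pair are independent, and the law of the first does not depend on $l$. Their joint law is therefore determined by the marginal law of $r$. That marginal does not depend on $b$: this is clear if $r$ or $c$ is fixed, and otherwise $r$ is a fair bit. The $90$ pairs are independent given $b$, and the remaining gates read only these pairs. ∎

Apply the lemma to the whole formula. Let $C_0$ and $C_1$ be the circuits in which $b$ is the constant $0$ and the constant $1$. They have the same graph, polynomial size and logarithmic depth. They agree on every experiment whose $x$ is not satisfying.

Run the learner on a simulation of $C_0$, and accept if any query has a satisfying $x$. An unsatisfiable formula is never accepted.

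If the formula is satisfiable, then $C_0$ and $C_1$ differ by at least $7/8$ on some experiment, so no hypothesis is $1/3$-close to both. The learner's output laws under $C_0$ and $C_1$ thus differ by at least $1/3$. The two runs can be coupled to coincide until the first satisfying query, so such a query occurs with probability at least $1/3$. Hence 3-SAT is in $\mathsf{RP}$. ∎

### B.2 Proof of Theorem 1, part 2

Restrict $\mathcal V$ to circuits whose probabilities are multiples of $2^{-b}$, where $b=\lceil\log_2(4s/\phi)\rceil$. Rounding the target gives such a circuit $C^\circ$, with each vector moved by at most $\phi/2$ in $\ell_1$. So $C^\circ$ satisfies every constraint. By coupling, it is $n\phi/4$-close to the target, and $n\phi/4\le\epsilon/4$.

A run of one of these circuits is determined by a seed of $nb$ bits. The triples $(C,e,f)$ have descriptions of polynomial length. By Hoeffding's inequality and a union bound, polynomially many shared seeds estimate every $C(e)f$ within $\epsilon/16$, with high probability.

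With the seeds fixed, finding $C,C'\in\mathcal V$ and $e,f$ with estimated gap at least $5\epsilon/8$ is an NP search problem. A solution has true gap at least $\epsilon/2$, as step 1 requires. If there is no solution, every member of $\mathcal V$ is $3\epsilon/4$-close to $C^\circ$, and one more NP search finds a member to output. If $\mathsf{NP}=\mathsf{RP}$, all these searches take randomized polynomial time. ∎

### B.3 Proof of Proposition 5

Let $\mathrm{sw}(y;\alpha,\beta)=([y\ne0]\wedge\alpha)\vee([y=0]\wedge\beta)$, built from three gates of fan-in $2$. However its own wires are fixed, its output does not depend on the input that $y$ does not select.

Let $m=\lfloor n/(3k+9)\rfloor$. Take wires $x_i,y_i$ with default value $0$, and fair bits $h_i$, for $1\le i\le m$. Define
$$t_i=\mathrm{sw}(y_i;h_i,t_{i-1}),\qquad v_{i,l}=\mathrm{sw}(x_i;v_{i-1,l-1},v_{i-1,l})\quad(0\le l\le k).$$
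Here $v_{0,0}=t_m$, and other undefined terms are the constant $0$. The output is $v_{m,k}$, and unused wires pad the circuit to size $n$. Call this the null circuit. In any experiment, the output depends on at most one $h_j$. It can do so only if $x$ has exactly $k$ nonzero entries.

For each index $j$ and each $x^\star$ with exactly $k$ nonzero entries, define an alternative circuit. In it, $h_j$ reads the support of $x^\star$, and has mean $1/2+3\epsilon$ when those wires match $x^\star$. Otherwise it remains fair. There are $M=m\binom mk(s-1)^k$ alternatives. Each differs from the null circuit by $3\epsilon$ on the experiment that sets $x=x^\star$ and selects $h_j$.

A query has a different law from the null under at most one alternative. The KL divergence from the null is then at most $-\frac12\ln(1-36\epsilon^2)\le24\epsilon^2$. By the chain rule and averaging, after $Q$ queries some alternative has transcript divergence at most $24\epsilon^2Q/M$. Success requires total variation at least $1/3$, so Pinsker's inequality gives $Q\ge M/(108\epsilon^2)$. ∎

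## Appendix C. Proof of Theorem 7

### C.1 The upper bound

We verify the hypotheses of Proposition 10. A cell is a pair $(I,O)$ of disjoint sets of at most $k$ wires, so $N\le(n+1)^{2k}$. A circuit uses the cell if it has a gate with inputs $I$ and outputs $O$.

Let $\Lambda$ be a channel from $I$ to $O$, and let $e=(S,\rho)$ with $I\subseteq S$. Define an experiment $\Lambda\cdot e$ on $S\cup O$ as follows:

1. Apply $\Lambda$ to the qubits of $\rho$ on $I$.
2. Discard its outputs on $O\cap S$, keeping the qubits of $\rho$ on those wires.
3. Put $|0\rangle$ on each wire of $I$.

If a circuit $C$ contains the gate $(I,O,\Lambda)$, then
$$C(\Lambda\cdot e)=C(e).\tag{1}$$
Indeed, the wires of $I$ feed only this gate. The new experiment discards all its outputs and supplies every other wire with the same joint state as before.

The channels from $I$ to $O$ form a compact set spanning a real space of dimension at most $d=16^k$. Choose among them a basis $\Lambda^1,\Lambda^2,\dots$ of maximal absolute determinant, that is, a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, every channel is $\Lambda=\sum_ip_i\Lambda^i$ with $|p_i|\le1$. Trace preservation gives $\sum_ip_i=1$. We take $p$, padded with zeros, as the cell vector, so $B=d$.

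A witness is a pair $\omega=(e,f)$ with $I\subseteq S$, and its vector is $z_\omega(i)=C^\star(\Lambda^i\cdot e)f-C^\star(e)f$. Output probabilities are linear in the injected state, so
$$\langle p,z_\omega\rangle=C^\star(\Lambda\cdot e)f-C^\star(e)f.$$
Thus (1) gives Lemma 3(a).

For Lemma 3(b), list the $m\le n$ gates of $C$ in topological order, and set $e_0=e$ and $e_j=\Lambda_j\cdot e_{j-1}$. This is defined because the inputs of gate $j$ are outputs of earlier gates. The experiment $e_m$ injects $o$, so $C^\star(e_m)=C(e_m)=C(e)$ by (1). The misfits of the gates $\Lambda_j$ at $(e_{j-1},f)$ therefore sum to $C(e)f-C^\star(e)f$. Choose $j$ uniformly from $\{1,\dots,n\}$, using a null witness if $j>m$. Proposition 10 now gives the bound. ∎

### C.2 Unentangled queries

The construction uses the GHZ coherence observable of Mermin (1990). For a secret $y\in\{0,1\}^m$, define a circuit on $5m+2$ wires. The wires $c_0,x_1,\dots,x_m$ are prepared in $|0\rangle$, and the other gates are as follows, for $1\le j\le m$.

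- *Copy gate $j$* maps $c_{j-1}$ to $(c_j,a_j)$ by $|b\rangle\mapsto|bb\rangle$.
- *Lock gate $j$* maps $(l_{j-1},x_j)$ to $l_j$, where $l_0=c_m$. It measures $x_j$. It passes the other qubit unchanged if the result is $y_j$, and fully dephases it otherwise.
- *Merge gate $j$* maps $(t_{j-1},a_j)$ to $t_j$, where $t_0=l_m$. Its Kraus operators are $|0\rangle\langle00|+|1\rangle\langle11|$, $|0\rangle\langle01|$ and $|0\rangle\langle10|$.

Finally, a Hadamard gate maps $t_m$ to $o$.

Let $\sigma=|0\rangle\langle1|$. The adjoint of a merge gate sends $\sigma$ to $\sigma\otimes\sigma$. The adjoint of lock gate $j$ sends $\sigma$ to $\sigma\otimes|y_j\rangle\langle y_j|$. The adjoint of a copy gate sends $I\otimes\sigma$ to $0$.

Let $P_y(e)$ be the probability of output $0$ in an unentangled experiment $e$. If $e$ injects any of $t_0,\dots,t_m,o$, then $P_y(e)$ does not depend on $y$, and we call this value $\bar P(e)$. Otherwise set $\bar P(e)=1/2$, and note that
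$$P_y(e)-\tfrac12=\mathrm{Re}\,\langle\sigma_{l_m}\otimes\sigma_{a_1}\otimes\cdots\otimes\sigma_{a_m}\rangle.\tag{2}$$
There are three cases.

- *No $l_j$ is injected.* Then (2) is at most $\prod_j\langle y_j|\rho_j|y_j\rangle$ in absolute value, where $\rho_j$ is the state on $x_j$. This product averages to $2^{-m}$ over $y$.
- *Some $l_j$ is injected, and every $a_j$ is injected.* Each $a_j$ contributes a factor of modulus at most $1/2$, so (2) is at most $2^{-m}$ in absolute value.
- *Some $l_j$ is injected, and some $a_j$ is free.* Take the largest $i$ with $a_i$ free. Everything produced from the output $c_i$ of copy gate $i$ is discarded. The observable on that gate's outputs is thus $I\otimes\sigma$, and (2) vanishes.

Hence $\mathbb E_y|P_y(e)-\bar P(e)|\le2^{-m}$ for uniform $y$ and every unentangled $e$. By coupling, a transcript of $Q$ queries is on average within total variation $Q2^{-m}$ of the transcript generated by $\bar P$.

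Injecting $|+\rangle$ on $c_0$ and a bit string $x$ gives $P_y=1$ if $x=y$, and $P_y=1/2$ otherwise. So a hypothesis is $1/5$-accurate for at most one $y$. The average success probability is at most $(Q+1)2^{-m}$. ∎

### C.3 Running time

Satisfiability is NP-complete for formulas with at most three literals per clause and at most three occurrences per variable (Tovey, 1984). Given such a formula, we build a circuit whose gates measure their inputs and act classically.

A balanced tree of gates $b\mapsto(r,r\oplus b)$, each with an internal fair bit $r$, divides a hidden bit into one share per clause. A copy gate makes one copy of the share for each literal of the clause. For each variable, one gate reads a wire $x_i$ and the copies belonging to its occurrences. It passes a copy if the literal is true, and outputs $0$ in its place otherwise. An OR gate per clause and a balanced XOR tree produce the output.

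An injected state now acts as a random classical assignment, on which we condition. If only $x$ is injected and it is satisfying, the output is the hidden bit.

If $x$ violates a clause, that clause's share is ignored. Under any injection, the other shares have a joint law independent of the hidden bit. This follows by induction up the sharing tree: the subtree containing the ignored share reveals nothing about its input, and the sibling's input is uniform or injected.

The reduction of Appendix B.1 now applies, with each injected state measured to obtain $x$. It places satisfiability in $\mathsf{BQP}$. ∎

## Appendix D. Proof of Theorem 8

Let $q^\star_{av}$ be the probability that edge $(a,v)$ is not live. For a vector $q$, write $q(R)=\prod_{v\in R}q_v$. Let $R(U)$ be the random set of nodes with a live path to $o$ inside $U$ in the target. It contains $o$ if $o\in U$, and is empty otherwise. Let $Y(A,U)$ be the probability that $o$ stays silent in the target, and let $Y_G$ denote the same quantity in a network $G$.

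If $o\in U$ and $S\subseteq U$, then
$$Y(A\cup S,U\setminus S)=\mathbb E\Big[\mathbf 1\{S\cap R(U)=\emptyset\}\prod_{a\in A}q^\star_a(R(U))\Big].\tag{3}$$
Indeed, $o$ fires exactly when $S$ meets $R(U)$ or a node of $A$ has a live edge into $R(U)$. The edges leaving $A$ are independent of $R(U)$.

**Lemma 12.** *Let $u\in U$. Let $q$ be either a known vector in $[0,1]^U$, or $q_a^\star$ for some $a\notin U$. Then $\mathbb E[\mathbf 1\{u\in R(U)\}\,q(R(U))]$ has an unbiased estimate in $[-1,1]$ from two queries.*

*Proof.* The quantity is zero if $o\notin U$. Otherwise, for known $q$, fire each $v\in U$ independently with probability $1-q_v$. For $q^\star_a$, fire $a$. In both cases the rest of $U$ is free, and (3) shows that silence has probability $\mathbb E\,q(R(U))$. If we also fire $u$, it has probability $\mathbb E[\mathbf 1\{u\notin R(U)\}q(R(U))]$. Take the difference. ∎

Set $\gamma=\epsilon/(16n^2)$ and $\eta=\gamma/(4n)$. For each node $a$, the learner keeps a set $Z_a$, initially empty, and estimates $\tilde q_{av}\in[0,1]$ with $|\tilde q_{av}-q^\star_{av}|\le\eta$ for $v\in Z_a$. Call these edges *known*. For $v\notin Z_a$ and $v\in U\subseteq Z_a\cup\{v\}$, with $a\notin U$, define the *visibility*
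$$\mathrm{vis}(a,v,U)=\mathbb E\big[\mathbf 1\{v\in R(U)\}\,\tilde q_a(R(U)\setminus\{v\})\big].$$
Lemma 12 estimates it, using $q_v=1$.

**Lemma 13 (Finding a visible edge).** *Let $G$ be a network that uses the estimates on all known edges, and let $e$ be an experiment. Without queries, we can sample a triple $(a,v,U)$, or a null item of visibility zero, whose mean visibility is at least $|Y_G(e)-Y(e)|/n^2-\eta$.*

*Proof.* Let $q$ denote the parameters of $G$. Simulate its cascade from $e=(A,U)$ one node at a time. While $A\ne\emptyset$ and $o\in U$, take $a\in A$, draw its live out-neighbors $S\subseteq U$ in $G$, and move to $((A\setminus\{a\})\cup S,\,U\setminus S)$.

There are at most $n$ steps. At the end, $Y$ equals the indicator that the simulation left $o$ silent, so its mean is $Y_G(e)$. By (3), the expected change of $Y$ in one step is at most $\mathbb E|q_a(R)-q_a^\star(R)|$ in absolute value, where $R=R(U)$. Separating known from unknown edges gives
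$$|q_a(R)-q^\star_a(R)|\le n\eta+\mathbf 1\{R\not\subseteq Z_a\}\,\tilde q_a(R\cap Z_a).$$

Put $U_v=(U\cap Z_a)\cup\{v\}$. If $R\not\subseteq Z_a$, choose $v\in R\setminus Z_a$ with a shortest live path to $o$ inside $U$. Then $v\in R(U_v)$ and $R(U_v)\setminus\{v\}\subseteq R\cap Z_a$. The last term above therefore has expectation at most $\sum_{v\in U\setminus Z_a}\mathrm{vis}(a,v,U_v)$.

Sum over the steps. Choosing a step index and a node uniformly among $n^2$ possibilities, with invalid choices null, proves the claim. ∎

**Lemma 14 (Estimating a visible edge).** *Given a triple with $\mathrm{vis}(a,v,U)\ge\gamma$, we can estimate $q^\star_{av}$ within $\eta$, with probability $1-\delta$, in time and queries $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.*

*Proof.* Drop the subscript $a$. Set $\lambda=\gamma^2\eta/32$ and $\xi=\lambda\eta/(4n)$. Let $\mathcal U$ consist of $U$ and the sets $U\setminus\{u\}$ for $u\in U$, so $|\mathcal U|\le n$.

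*Step 1: a convex fit.* Write $q_u=e^{-\theta_u}$ for $u\in U$. Let $\Theta$ be the box on which $0\le\theta_u\le K$ for all $u$, and $q_u\ge\tilde q_u-\eta$ for $u\ne v$. For $U'$ uniform in $\mathcal U$, put $x=q(R(U'))$ and $y=q^\star(R(U'))$, and define
$$D(\theta)=\mathbb E\big[x-y+y\ln(y/x)\big].$$
This function is convex, with $\partial_uD=\mathbb E[\mathbf 1\{u\in R(U')\}(y-x)]$. Lemma 12 gives unbiased gradient estimates of norm at most $2\sqrt n$.

The point $\theta_u=\min(K,-\ln q^\star_u)$ lies in $\Theta$. There, either $x=y$ or $y\le x\le e^{-K}$, so $\min_\Theta D\le e^{-K}$.

Averaged projected stochastic gradient descent with $J$ steps has expected excess at most the diameter times the gradient bound, divided by $\sqrt J$ (Nemirovski et al., 2009). It thus returns $\hat\theta\in\Theta$ with $\mathbb ED(\hat\theta)\le e^{-K}+2nK/\sqrt J$. A logarithmic $K$ and a polynomial $J$ make this at most $\gamma\xi^2/(32n)$.

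Since $x,y\le1$, the integrand of $D$ is at least $(x-y)^2/2$. By Markov's inequality, with probability at least $3/4$ the fitted vector $\hat q$ satisfies
$$\mathbb E\sum_{U'\in\mathcal U}\big(\hat q(R(U'))-q^\star(R(U'))\big)^2\le\gamma\xi^2/4.\tag{4}$$

*Step 2: one good graph.* Assume (4), and write $R=R(U)$. By visibility, with probability at least $\gamma/2$ over the live graph we have $v\in R$ and $\tilde q(R\setminus\{v\})\ge\gamma/2$. The sum in (4) exceeds $\xi^2$ with probability at most $\gamma/4$. We can therefore fix a live graph for which $v\in R$ and
$$q^\star(R\setminus\{v\})\ge\gamma/4,\qquad \hat q(R\setminus\{v\})\ge\gamma/4,\qquad |\hat q(R(U'))-q^\star(R(U'))|\le\xi\ \ (U'\in\mathcal U).$$
The first two bounds use $n\eta=\gamma/4$, the accuracy of $\tilde q$, and the definition of $\Theta$.

*Step 3: isolating $v$.* If $q^\star_v\le\gamma\eta/8$, then
$$\hat q_v\le(4/\gamma)\,\hat q(R)\le(4/\gamma)(q^\star_v+\xi)\le\eta,$$
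so $|\hat q_v-q_v^\star|\le\eta$.

Otherwise $q^\star(R)\ge\lambda$. For $S\subseteq R$, let $F(S)=\ln\hat q(S)-\ln q^\star(S)$, which is additive in $S$. Every $R(U')$ is a subset of $R$, and $\xi\le\lambda/2$, so $|F(R(U'))|\le2\xi/\lambda$.

For $u\in R$, let $\mathrm{Dom}(u)=R\setminus R(U\setminus\{u\})$. This is the set of nodes of $R$ whose live paths to $o$ inside $U$ all pass through $u$. We obtain $|F(\mathrm{Dom}(u))|\le4\xi/\lambda=\eta/n$.

These sets are the subtrees of the dominator tree rooted at $o$ (Lengauer and Tarjan, 1979). Thus $\mathrm{Dom}(v)$ is the disjoint union of $\{v\}$ and the sets $\mathrm{Dom}(u)$ over the fewer than $n$ children $u$ of $v$. Hence $|\hat q_v-q^\star_v|\le|F(\{v\})|\le\eta$.

The median of $O(\log(1/\delta))$ independent fits gives the stated confidence. ∎

**Proof of Theorem 8.** Let $G^-$ and $G^+$ use the estimates on known edges. Unknown edges are never live in $G^-$ and always live in $G^+$.

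If these two networks are $\epsilon/2$-close, output $G^-$. To see that this is correct, consider the network with estimates on known edges and true values elsewhere. By monotonicity, its firing probabilities lie between those of $G^-$ and $G^+$. By coupling, it is $n^2\eta$-close to the target, and $n^2\eta\le\epsilon/2$.

Otherwise, choose an experiment on which $G^-$ and $G^+$ differ by more than $\epsilon/2$. Their errors on it average at least $\epsilon/4$. Applying Lemma 13 to one of them at random gives mean visibility at least $\epsilon/(4n^2)-\eta\ge2\gamma$. Lemma 9 finds a triple of visibility at least $\gamma$, and Lemma 14 makes a new edge known, again with accuracy $\eta$.

There are at most $n^2$ rounds, so a union bound completes the query guarantee. With a teacher, submit $G^-$ and apply Lemma 13 to the returned experiment. Every step then takes polynomial time. ∎
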